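# Structures preserved by primitive actions of the finitary symmetric group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the group $\mathrm{FSym}(\mathbb N)$ of finitary permutations act primitively on an infinite set. Let $\mathfrak B$ be a structure on this set with finitely many relations, each first-order definable from the orbits of the action on tuples. We prove that the constraint satisfaction problem of $\mathfrak B$ is in P, or $\mathfrak B$ primitively positively constructs all finite structures and the problem is NP-complete. Bodirsky and Bodor treated the actions on $k$-element sets. The remaining actions are not oligomorphic; they give rise to the limit of the Johnson graphs and to the flip graphs on perfect matchings and other uniform partitions of $\mathbb N$. Our main tool is a hardness criterion based on approximate midpoints. Without the definability assumption, every constraint satisfaction problem occurs up to polynomial-time equivalence.

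## 1. Introduction

For a finite structure $\mathfrak B$, the complexity of the constraint satisfaction problem $\mathrm{CSP}(\mathfrak B)$ is settled by the theorem of Bulatov [Bul17] and Zhuk [Zhu20]: it is NP-complete if $\mathfrak B$ primitively positively constructs all finite structures, and in P otherwise. Nothing of this kind holds for infinite structures in general [BG08]. Most classifications therefore assume that $\mathfrak B$ is $\omega$-categorical, so that its automorphism group has finitely many orbits of $n$-tuples for each $n$.

Bodirsky and Bodor [BB26] start from an abstract group. They show that the primitive actions of $\mathrm{Sym}(\mathbb N)$ on countably infinite sets are its actions on $k$-element sets. They then prove a complexity dichotomy for the structures preserved by these actions, which are the first-order reducts of the Johnson graphs.

A second group is also known as the infinite symmetric group: the union $\mathrm{FSym}(\mathbb N)$ of the finite symmetric groups. *Does the dichotomy hold for its primitive actions as well?* On $k$-element sets the two groups have the same orbits of tuples. But $\mathrm{FSym}(\mathbb N)$ has two further kinds of primitive actions on infinite sets.

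- It acts on the orbit of an infinite, co-infinite set. The associated graph is the limit of the Johnson graphs as $k\to\infty$. Its theory is $\omega$-stable of Morley rank $\omega$ [BMA26].
- It acts on the orbit of a partition of $\mathbb N$ into blocks of size $m$. For $m=2$, the associated graph is the infinite flip graph of perfect matchings.

These graphs have infinite diameter, so they are not $\omega$-categorical, and the canonisation technique of [BB26] does not apply to them directly. Dichotomies in infinite diameter are known for first-order reducts of the integers with successor or order [BDM+16, BMM18], and of the triangular lattice and regular trees [Pie26]. The framework there relies on balls being finite. In our graphs every vertex has infinite degree.

### 1.1. Contributions

We answer the question positively for all structures with a finite signature whose relations are first-order definable from the orbits of the action (Theorem 7.1). On $k$-element sets every invariant relation is definable in this way. In general the assumption cannot be dropped (Proposition 7.3). For loopless graphs in this class with at least one edge, the CSP is in P if the graph has an infinite clique, and NP-complete otherwise (Corollary 7.2).

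Call a structure in this class *narrow* if it has an endomorphism whose image has finite diameter, and *wide* otherwise. Narrow structures can be handled by combining [BB26] with known results on stable structures (Section 4). The main result is that all wide structures are NP-hard (Theorem 6.5). None of them has the same CSP as an $\omega$-categorical structure (Remark 5.5).

The hardness proof is geometric. We find two distant points whose approximate midpoints, up to homomorphic equivalence, are covered by finitely many small balls. We then find three such midpoints that are far from each other and form an almost symmetric triangle. The pseudoloop lemma of Barto and Pinsker [BP20] turns this into hardness. Two ideas come from nonlinear Banach space theory: approximate midpoints, which go back to Enflo (see [BL00, Chapter 10]), and averaging over an amenable group to obtain an invariant metric [AMM85].

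## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. All structures are relational and at most countable. The substructure of $\mathfrak B$ induced on $S$ is $\mathfrak B[S]$.

### 2.1. Concepts from group theory

Throughout, $G:=\mathrm{FSym}(\mathbb N)$ is the group of permutations of $\mathbb N$ that move only finitely many numbers. A transitive action is *primitive* if equality and the full relation are its only invariant equivalence relations.

**Theorem 2.1** (Jordan, Wielandt; see [DM96, Theorem 3.3D]). *A subgroup of $G$ that is primitive on $\mathbb N$ contains all even permutations.*

### 2.2. Concepts from model theory

Finite structures count as $\omega$-categorical. We use the following facts from [Bod21]. A structure maps homomorphically to an $\omega$-categorical structure if all its finite substructures do. Every $\omega$-categorical structure is homomorphically equivalent to an $\omega$-categorical *model-complete core*. In such a core, orbits of tuples are primitively positively (pp) definable, and hence preserved by all endomorphisms.

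The next two theorems are needed only in Section 4.

**Theorem 2.2** ([BBM25, Theorem 3.1 and Corollary 2.18], [MP21, Theorem 4]). *The model-complete core of a structure interpretable in $(\mathbb N;=)$ is $\omega$-stable, and is a first-order reduct of a homogeneous structure with a finite signature.*

**Theorem 2.3** ([CHL85]). *Let $\mathfrak C$ be infinite, $\omega$-categorical and $\omega$-stable, with a transitive automorphism group. Then some orbit $A$ of imaginary elements has Morley rank one and meets $\mathrm{acl}(c)$ for every $c\in C$. The geometry of every strongly minimal set interpretable in $\mathfrak C$ is trivial, or affine or projective over a finite field.*

### 2.3. Concepts from constraint satisfaction

$\mathrm{CSP}(\mathfrak B)$ is the problem of deciding whether a given finite structure has a homomorphism to $\mathfrak B$. A *polymorphism* is a homomorphism $\mathfrak B^n\to\mathfrak B$. We say that $\mathfrak B$ *pp-constructs* $\mathfrak A$ if $\mathfrak A$ is homomorphically equivalent to a structure with a pp-interpretation in $\mathfrak B$. This relation is transitive and yields polynomial-time reductions [BOP18]. A structure that pp-constructs $K_3$ pp-constructs all finite structures.

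**Theorem 2.4.** *Each of the following pp-constructs $K_3$.*

1. *A finite, weakly connected, loopless digraph without sources and sinks that has no homomorphism to a directed cycle of length at least two* [BKN09].
2. *An $\omega$-categorical model-complete core with a symmetric binary relation that contains a triangle, but no pair of elements from the same orbit* [BP20, Lemma 3.2].
3. *A model-complete core that is first-order interdefinable with the Johnson graph on $\binom{\mathbb N}{k}$, for some $k\ge2$* [BB26, Theorem 4.10].

In (1) and (2), the translation into pp-constructions is provided by [BOP18].

**Theorem 2.5** ([BK08]; see also [BB26, Section 6]). *Let $\mathfrak C$ be an infinite structure with a finite signature that is preserved by all permutations. If $\mathfrak C$ has a constant endomorphism or a binary injective polymorphism, then $\mathrm{CSP}(\mathfrak C)$ is in P and $\mathfrak C$ does not pp-construct $K_3$. Otherwise it pp-constructs $K_3$.*

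## 3. Primitive Actions of $\mathrm{FSym}(\mathbb N)$

### 3.1. Sets and partitions

Let $X$ be one of the following sets. Each is the $G$-orbit of a base point $o$.

- $J(k)$, for $k\ge1$, consists of the $k$-element subsets of $\mathbb N$.
- $J(\infty)$ consists of the sets $x\subseteq\mathbb N$ with $|x\setminus o|=|o\setminus x|<\infty$, where $o$ is the set of even numbers.
- $P(m)$, for $m\ge2$, consists of the partitions of $\mathbb N$ into $m$-element blocks that share all but finitely many blocks with $o:=\{\{mi,\dots,mi+m-1\}\mid i\in\mathbb N\}$.

So a point of $X$ is a set whose members are numbers or blocks. The formula $d(x,y):=|x\setminus y|=\frac12|x\mathbin\triangle y|$ defines a $G$-invariant metric, and
$$d(u,z)+d(z,v)-d(u,v)=|z\setminus(u\cup v)|+|(u\cap v)\setminus z|.\tag{1}$$
Distances, balls and diameters refer to $d$ unless stated otherwise. We write $Y_s$ for the ball of radius $s$ around $o$.

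The *pattern* of a tuple is obtained by deleting from each entry the members common to all entries. It involves only finitely many numbers. Two patterns are *isomorphic* if they differ by a renaming of numbers.

**Lemma 3.1.** *Two tuples lie in the same orbit if and only if their patterns are isomorphic. In particular, for all $n$ and $s$ there are finitely many orbits of $n$-tuples of diameter at most $s$.*

*Proof.* Only the backward implication needs an argument. Choose a finite $D\subseteq\mathbb N$ such that all entries of both tuples lie in $\mathrm{Sym}(D)\cdot o$. For $P(m)$, let $D$ be a union of blocks of $o$. Both patterns lie inside $D$, and the two tuples have equally many common members inside $D$. Hence the renaming extends to a permutation of $D$ that matches these common members. ∎

A *switch* is a pair $(x,\sigma x)$ where $\sigma$ is a transposition that moves $x$. A *$j$-fold switch* is a pair $(x,\sigma_1\cdots\sigma_jx)$, where the $\sigma_i$ are disjoint transpositions that move $x$. For $P(m)$ we also require that the $2j$ numbers involved lie in distinct blocks of $x$. By Lemma 3.1, any two $j$-fold switches lie in the same orbit. The switches form a connected graph on $X$, the *switch graph*. These are the Johnson graphs and flip graphs from the introduction.

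**Lemma 3.2.** *For distinct $x,y\in X$, some transposition fixes $x$ and moves $y$.*

*Proof.* For sets, exchange a number in $y\setminus x$ with one outside $x\cup y$. For partitions, exchange two numbers that lie in one block of $x\setminus y$ and in different blocks of $y$. ∎

The following is a standard consequence of Theorem 2.1.

**Proposition 3.3.** *Up to isomorphism of permutation groups, the primitive actions of $G$ on infinite sets are those on $J(k)$, $J(\infty)$ and $P(m)$.*

*Proof.* An invariant equivalence relation on $X$ that relates distinct points contains a switch, by Lemma 3.2. It then contains all switches, so it is the full relation.

Conversely, a point stabiliser $H$ of a primitive action on an infinite set is a maximal subgroup of infinite index. By Theorem 2.1, $H$ is not primitive on $\mathbb N$. If $H$ is intransitive, then by maximality it is the stabiliser of a non-empty co-infinite set. Otherwise, $H$ is the stabiliser of a non-trivial partition whose blocks it permutes transitively. The blocks are finite, because a finitary permutation maps one block to another. Renaming the numbers gives one of the listed actions. ∎

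### 3.2. Locality

Let $\mathfrak X$ be the structure on $X$ whose relations are all the orbits of $G$ on tuples. A *first-order reduct* of $\mathfrak X$ is a structure on $X$ whose relations are first-order definable in $\mathfrak X$ without parameters. For example, all first-order reducts of the switch graph are of this form.

**Until the end of Section 6, $\mathfrak B$ is a first-order reduct of $\mathfrak X$ with a finite signature.**

Two $n$-tuples are *$r$-equivalent* if corresponding subtuples lie in the same orbit whenever one of them has diameter at most $r$.

**Lemma 3.4.** *For some $r$, every relation of $\mathfrak B$ is a union of $r$-equivalence classes.*

*Proof.* Consider a formula defining an $n$-ary relation of $\mathfrak B$. It mentions finitely many orbits; let $b\ge1$ bound their diameters. By Gaifman's theorem [Gai82], there is an $s$ such that the truth of the formula on a tuple depends only on the isomorphism type of its $s$-neighbourhood in the structure formed by these orbits.

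Group the entries of a tuple into clusters by linking entries at distance at most $(2s+1)b$. The neighbourhoods of different clusters are disjoint, and no tuple of a relation meets two of them. Each cluster has diameter at most $n(2s+1)b$. If $r$ is at least this number, then $r$-equivalent tuples have corresponding clusters in the same orbits, and hence isomorphic neighbourhoods. ∎

Fix such an $r$. Subsets of $X$ are *apart* if points from different subsets have distance greater than $r$. Lemma 3.4 has the following consequence.

(∗) *If $S_1,\dots,S_l$ are apart and so are $g_1S_1,\dots,g_lS_l$, where $g_i\in G$, then the map that acts as $g_i$ on $S_i$ embeds $\mathfrak B[S_1\cup\dots\cup S_l]$ into $\mathfrak B$.*

**Lemma 3.5.** *There is a polynomial $p$ such that $\mathfrak B[S]$ embeds into $\mathfrak B[Y_{p(l,s)}]$ whenever $S$ is covered by $l$ balls of radius $s$.*

*Proof.* This is trivial for $J(k)$. Otherwise, disjoint switches give points $o=o_0,o_1,\dots$ with $d(o_i,o_j)=2|i-j|$. Link two points of $S$ if their distance is at most $2s+r$. There are at most $l$ components. They are apart, and each has diameter at most $b:=l(4s+r)$. Translate the $i$-th component so that it contains $o_{i(b+r+1)}$, and apply (∗). ∎

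**Corollary 3.6.** *$\mathrm{CSP}(\mathfrak B)$ is in NP.*

*Proof.* A satisfiable instance with $n$ variables has a solution in $Y_{p(n,0)}$. Its pattern has polynomial size and can be guessed. The pattern determines, in polynomial time, the $r$-equivalence class of each constrained tuple, and there are only finitely many such classes. ∎

**Lemma 3.7.** *Each $\mathfrak B[Y_s]$ is interpretable in $(\mathbb N;=)$, and hence $\omega$-categorical.*

*Proof.* This is clear for $J(k)$. Otherwise, cut $\mathbb N$ into consecutive intervals of length $m$, with $m:=2$ for $J(\infty)$. Let $\mathrm{Sym}(\mathbb N)$ act by permuting the intervals, keeping the order within each. This action fixes $o$. On finitely many points of $Y_s$, each such permutation agrees with an element of $G$, so the action preserves $\mathfrak B[Y_s]$. A point of $Y_s$ differs from $o$ in at most $2s$ intervals. It is therefore coded by their indices together with one of finitely many additional data. The relations are invariant under $\mathrm{Sym}(\mathbb N)$, so they are definable on the codes. ∎

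Recall that $\mathfrak B$ is *narrow* if some endomorphism has an image of finite diameter, and *wide* otherwise. By Lemma 3.7, $\mathfrak B$ is narrow as soon as all its finite substructures map homomorphically to one $\mathfrak B[Y_s]$.

## 4. The Model-Complete Cores of Narrow Structures

In this section $\mathfrak B$ is narrow. Then it is homomorphically equivalent to some $\mathfrak B[Y_s]$, and so to the model-complete core $\mathfrak C$ of that structure. Fix homomorphisms $h\colon\mathfrak B\to\mathfrak C$ and $\iota\colon\mathfrak C\to\mathfrak B$. The endomorphism $h\iota$ preserves all orbits of $\mathrm{Aut}(\mathfrak C)$.

**Lemma 4.1.** *$\mathrm{Aut}(\mathfrak C)$ is primitive. If $1<|C|<\infty$, then $\mathfrak C$ pp-constructs $K_3$.*

*Proof.* A pp-formula defining an orbit of elements of $\mathfrak C$ holds at some point of $\mathfrak B$, hence at all points, and hence at $h\iota(c)$ for all $c\in C$. So $\mathrm{Aut}(\mathfrak C)$ is transitive.

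Let $\theta$ be a pp-formula defining an orbit of pairs of distinct elements. In $\mathfrak B$ it defines a non-empty, loopless, $G$-invariant digraph $\theta^{\mathfrak B}$, which is weakly connected by primitivity. Applying $h$ to a walk from $\iota(c)$ to $\iota(c')$ connects $h\iota(c)$ to $h\iota(c')$. Thus $\theta^{\mathfrak C}$ is weakly connected. As this holds for every such orbit, $\mathrm{Aut}(\mathfrak C)$ is primitive.

By transitivity, $\theta^{\mathfrak C}$ has no sources or sinks. Suppose it maps to the directed cycle $\mathbb Z_n$, with $n\ge2$. Then there is also a homomorphism $\chi\colon\theta^{\mathfrak B}\to\mathbb Z_n$. By connectivity, $\chi g-\chi$ is constant for every $g\in G$. So the kernel of $\chi$ is invariant and has finitely many classes, but at least two. This contradicts primitivity, as $X$ is infinite. For finite $C$, Theorem 2.4(1) now applies. ∎

The next lemma is the description of primitive structures from [CHL85], in the case of trivial geometry. We recall the derivation.

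**Lemma 4.2.** *Suppose that $C$ is infinite. Then there are $k,\ell\ge1$, a disjoint union $A=A_1\cup\dots\cup A_\ell$ of infinite sets, and a transitive group $H\le\mathrm{Sym}([\ell])$ with the following property. The set $C$ can be identified with the family of subsets of $A$ that meet each $A_i$ in $k$ elements, so that $\mathrm{Aut}(\mathfrak C)$ has the same orbits of tuples as the group $W$ of all permutations of $A$ that permute the $A_i$ according to $H$.*

*Proof.* By Theorem 2.2 we may take $A$ as in Theorem 2.3. After passing to a quotient, no two elements of $A$ are interalgebraic. Strong types split $A$ into strongly minimal sets $A_1,\dots,A_\ell$, on which $\mathrm{Aut}(\mathfrak C)$ induces a transitive group $H$.

A homogeneous structure with a finite signature interprets no infinite group [Mac91]. So each $A_i$ has trivial geometry. Non-orthogonal trivial strongly minimal sets contain interalgebraic elements [Pil96, Chapter 2], so the $A_i$ are pairwise orthogonal. Hence every tuple of distinct elements of $A$ is independent. By stationarity, its orbit is determined by the sets $A_i$ containing its entries. Thus $\mathrm{Aut}(\mathfrak C)$ induces a dense subgroup of $W$.

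The map $c\mapsto\mathrm{acl}(c)\cap A$ is equivariant and has finite non-empty values. It is not constant, since $A$ is an infinite orbit, so it is injective by primitivity. Primitivity also shows that the vector $(|\mathrm{acl}(c)\cap A_i|)_i$, which takes finitely many values, does not depend on $c$. Its entries are equal because $H$ is transitive. ∎

**Theorem 4.3.** *If $\mathfrak B$ is narrow, then $|C|=1$, or $C$ is infinite and $\mathrm{Aut}(\mathfrak C)=\mathrm{Sym}(C)$, or $\mathfrak B$ pp-constructs $K_3$.*

*Proof.* By Lemma 4.1 we may assume that $C$ is infinite and apply Lemma 4.2. If $\ell=k=1$, then $\mathrm{Aut}(\mathfrak C)=\mathrm{Sym}(C)$. If $\ell=1$ and $k\ge2$, use Theorem 2.4(3). Let $\ell\ge2$. The following relations are orbits, and hence pp-definable in $\mathfrak C$.

- $E$ consists of the pairs that are disjoint inside one $A_i$ and agree outside it. We call $i$ the *direction* of the pair.
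- $F$ consists of the disjoint pairs.
- $Q$ consists of the tuples $(x,y,x',y')$ such that $(x,y),(x',y')\in E$ have the same direction and $x\cup y$ is disjoint from $x'\cup y'$.

The formula $\exists x'',y''\,(Q(x,y,x'',y'')\wedge Q(x',y',x'',y''))$ says that two pairs in $E$ have the same direction. Moreover, $(i_1,\dots,i_n)$ is the sequence of directions of an $E$-walk whose endpoints are related by $F$ if and only if $\{i_1,\dots,i_n\}=[\ell]$. So the direction map pp-interprets the set $[\ell]$ with these relations.

For $\ell=2$ and $n=3$ we obtain the Boolean not-all-equal relation. For $n=\ell\ge3$, projecting to two coordinates gives $K_\ell$. Both pp-construct $K_3$. ∎

## 5. Primitive Positive Definitions in Wide Structures

In Sections 5 and 6, $\mathfrak B$ is wide. In particular, $X$ is $J(\infty)$ or $P(m)$.

**Example 5.1.** Take as the only relation the orbit of $(x,\sigma_1x,\sigma_1\sigma_2x,\sigma_2x)$, where $\sigma_1,\sigma_2$ define a 2-fold switch of $x$. In such a square, opposite sides have equal symmetric differences and adjacent sides have disjoint ones. A $j$-fold switch spans a cube whose two-dimensional faces are such squares. So every endomorphism preserves the distance between its endpoints, and the structure is wide.

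### 5.1. A primitive positive metric

The next lemma and Lemma 5.3(1) adapt an idea of [BMM18] to infinite balls; compare [Pie26, Lemma 10 and Proposition 11].

**Lemma 5.2.** *Some pp-definable binary relation $R_0$ contains a pair of distinct points and is such that $d$ is bounded on $R_0$.*

*Proof.* Suppose not, and let $S\subseteq X$ be finite and non-empty. We show that $\mathfrak B[S]$ has a homomorphic image in $\mathfrak B$ whose points are pairwise at distance greater than $r$. The ball $Y_{2r+2}$ contains infinitely many such points, obtained from $o$ by disjoint $(r+1)$-fold switches. So by (∗), every $\mathfrak B[S]$ maps to $\mathfrak B[Y_{2r+2}]$, and $\mathfrak B$ is narrow, a contradiction.

Let $l$ be maximal such that, for every $s$, some homomorphism $\mathfrak B[S]\to\mathfrak B$ has $l$ image points at pairwise distance greater than $s$. Fix an $s$ for which no homomorphism has $l+1$ such points. Take a homomorphism $f$ with image points $y_1,\dots,y_l$ at pairwise distance greater than $2s+r$. Let $S_i$ consist of the points of $f(S)$ within distance $s$ of $y_i$. These sets cover $f(S)$ and are apart. It remains to show that they are singletons. Suppose that $S_1$, say, contains distinct points $a,b$.

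Since $\mathfrak B$ is wide, Lemmas 3.5 and 3.7 give a finite $U\subseteq X$ such that no homomorphic image of $\mathfrak B[U]$ in $\mathfrak B$ is covered by $l$ balls of radius $s$. Choose finite sets $T_1:=S_1,T_2,\dots,T_l$ that are apart and satisfy the following for $i\ge2$: the set $T_i$ contains a translate $U_i$ of $U$, and for every $u\in U_i$ it contains a translate $gS_i$ with $gy_i=u$. Put $T:=\bigcup_iT_i$.

The pairs $(e(a),e(b))$, for homomorphisms $e\colon\mathfrak B[T]\to\mathfrak B$, form a pp-definable relation containing $(a,b)$. So $d(e(a),e(b))>s$ for some $e$. For $i=2,\dots,l$, choose $u_i\in U_i$ such that $e(u_i)$ has distance greater than $s$ from the $i$ points $e(a),e(b),e(u_2),\dots,e(u_{i-1})$. Now apply $f$, use (∗) to move each $S_i$ with $i\ge2$ into $T_i$ so that $y_i$ goes to $u_i$, and apply $e$. This homomorphism has $l+1$ image points at pairwise distance greater than $s$, contrary to the choice of $s$. ∎

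Let $R(y,y')$ be defined by $\exists x\,(R_0(x,y)\wedge R_0(x,y'))$. This relation is reflexive and symmetric, and $d$ is bounded on it. By Lemma 3.2 it contains all switches. Let $\rho$ be the path metric of $R$. Each relation $\rho(x,y)\le n$ is pp-definable, so endomorphisms do not increase $\rho$.

A point can be turned into a point at distance $s$ by permuting at most $2s$ numbers in $J(\infty)$, or $ms$ numbers in $P(m)$. Hence there is an integer $L\ge1$ with
$$d/L\le\rho\le Ld.\tag{2}$$

### 5.2. Core tuples

Write $[\bar a]$ for the set of images of a tuple $\bar a$ under endomorphisms of $\mathfrak B$. We call $\bar a$ a *core tuple* if $\bar a\in[\bar b]$ for all $\bar b\in[\bar a]$. These tuples play the role of the maximal existential positive types in [BHM12]. A *core map* is an endomorphism such that all tuples from its image are core tuples.

Subtuples and endomorphic images of core tuples are core tuples. If $(x,y)$ is a core pair, then $\rho$ is constant on $[(x,y)]$.

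**Lemma 5.3.**

1. *For every tuple $\bar a$, the relation $[\bar a]$ is pp-definable and is a finite union of orbits.*
2. *Core maps exist, and every core tuple is fixed by one.*
3. *If $\bar a$ is a core tuple, then $\mathfrak B$ pp-constructs its expansion $(\mathfrak B,\bar a)$ by the singletons $\{a_i\}$.*

*Proof.* (1) Exhaust $X$ by finite sets $S_1\subseteq S_2\subseteq\cdots$. For large $j$, let $Q_j(\bar a)$ be the set of images of $\bar a$ under homomorphisms $\mathfrak B[S_j]\to\mathfrak B$. These relations are pp-definable and decrease with $j$. Eventually $S_j$ contains witnesses for pp-formulas that bound $\rho$ on the entries of $\bar a$. From then on $Q_j(\bar a)$ is a finite union of orbits, by (2) and Lemma 3.1. So the sequence stabilises at some $Q(\bar a)\supseteq[\bar a]$.

For $\bar b\in Q(\bar a)$ and $c\in X$, taking $j$ large gives a point $c'$ with $(\bar b,c')\in Q(\bar a,c)$. Repeating this along an enumeration of $X$ produces an endomorphism that maps $\bar a$ to $\bar b$. Thus $[\bar a]=Q(\bar a)$.

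(2) Every $[\bar a]$ contains a core tuple: choose $\bar b\in[\bar a]$ with $[\bar b]$ minimal under inclusion. Enumerate $X$ as $a_1,a_2,\dots$. The orbits of core tuples in $[(a_1,\dots,a_n)]$, for $n\ge1$, form an infinite, finitely branching tree under truncation. Take an infinite branch, and use $G$ to choose representatives that extend one another. They define a core map $h_0$. Given a core tuple $\bar a$, compose $h_0$ with an endomorphism that returns $h_0(\bar a)$ to $\bar a$.

(3) Define a structure on $X\times[\bar a]$ as follows. A relation of $\mathfrak B$ holds on a tuple if it holds on the first components and all second components are equal. The $i$-th singleton is interpreted as $\{(b_i,\bar b)\mid\bar b\in[\bar a]\}$. By (1), this structure has a pp-interpretation in $\mathfrak B$. The map $x\mapsto(x,\bar a)$ is a homomorphism from $(\mathfrak B,\bar a)$ to it. A homomorphism back is $(x,\bar b)\mapsto e_{\bar b}(x)$, where $e_{\bar b}$ is an endomorphism with $e_{\bar b}(\bar b)=\bar a$. ∎

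Define
$$\varphi(n):=\max\{d(x,y)\mid(x,y)\text{ is a core pair and }\rho(x,y)\le n\}.$$

**Lemma 5.4.** *The entries of a core pair are joined by a shortest $R$-path that is a core tuple. For every $n$ there is a core pair with $\rho=n$. The limit $\lambda:=\lim_n\varphi(n)/n$ exists and is positive, and $\varphi(n)\ge\lambda n$ for all $n$.*

*Proof.* For the first statement, take any shortest path and apply a core map that fixes its endpoints. The second follows, because the image of a core map has infinite diameter. Consequently $\varphi$ is subadditive and $\varphi(n)\ge n/L$. The rest is Fekete's lemma. ∎

**Remark 5.5.** Core pairs with different values of $\rho$ give infinitely many non-empty, pairwise disjoint, pp-definable binary relations. The same formulas define such relations in every structure with the same CSP. Hence no $\omega$-categorical structure has the same CSP as $\mathfrak B$.

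## 6. Hardness

### 6.1. Approximate midpoints

**Lemma 6.1** (Midpoint Lemma). *Let $(u,v)$ and $(p,q)$ be core pairs, let $a,t\in\mathbb N$, and put*
$$Z:=\{z\in X\mid\rho(u,z)\le a\text{ and }\rho(z,v)\le a\}.$$
*Suppose that*

- **(a)** $2\varphi(a)\le d(u,v)+t$;
- **(b)** $\rho(p,q)>4Lt$;
- **(c)** *there are $y_1,y_2,y_3\in Z$ such that for all $i\ne j$ some $g\in G$ satisfies $d(y_i,gp)\le t$ and $d(y_j,gq)\le t$.*

*Then $\mathfrak B$ pp-constructs $K_3$.*

*Proof.* Let $z\in Z$ be such that $(u,v,z)$ is a core tuple. By (a) and equation (1), $z$ differs from $u$ in at most $t$ members outside the finite set $u\mathbin\triangle v$. So two such points that agree on $u\mathbin\triangle v$ have distance at most $t$. We can therefore choose a longest core tuple $\bar c=(u,v,c_1,\dots,c_l)$ in which $c_1,\dots,c_l\in Z$ have pairwise distance greater than $t$. Put
$$U_i:=\{z\in Z\mid\rho(z,c_i)\le Lt\}.$$
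Let $h$ be a core map that fixes $\bar c$. For $z\in Z$ we have $h(z)\in Z$, and $(\bar c,h(z))$ is a core tuple. By the choice of $l$ and by (2), $h(Z)\subseteq U_1\cup\dots\cup U_l$.

Let $E_0(x,y)$ state that $\rho(x,p')\le Lt$ and $\rho(y,q')\le Lt$ for some $(p',q')\in[(p,q)]$. Let $E$ consist of the pairs in $Z^2$ that satisfy $E_0$ in both directions. By (b), $E(x,y)$ implies $\rho(x,y)>2Lt$, so no $U_i$ contains an edge of $E$. By (c), the points $y_1,y_2,y_3$ form a triangle in $E$.

By Lemma 5.3, $\mathfrak B$ pp-constructs $\mathfrak Z:=(Z;E,U_1,\dots,U_l)$. The set $Z$ has finite diameter. So by Lemma 3.1, the stabiliser of $\bar c$ in $G$ has finitely many orbits on each $Z^n$, and $\mathfrak Z$ is $\omega$-categorical. Let $\mathfrak Z'$ be its model-complete core.

The map $h$ restricts to an endomorphism of $\mathfrak Z$. Hence $\mathfrak Z'$ has an endomorphism into the union of its relations $U_i$. This endomorphism preserves orbits, so the $U_i$ cover $\mathfrak Z'$. None of them contains an edge, so no edge of $\mathfrak Z'$ lies within an orbit. In particular there are no loops, and the image of the triangle is a triangle. Theorem 2.4(2) completes the proof. ∎

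### 6.2. The limit Johnson graph

**Proposition 6.2.** *If $X=J(\infty)$ and $\mathfrak B$ is wide, then $\mathfrak B$ pp-constructs $K_3$.*

*Proof.* By Lemma 3.1, the orbit of a pair is determined by its distance. Let $s$ be the largest distance occurring in $R_0$. Two points at distance $s$ from a third point can have any distance from $0$ to $t:=2s$. So $R$ is the relation $d\le t$, and $\rho=\lceil d/t\rceil$.

Put $n:=4Lt+1$ and $a:=2n$. By Lemma 5.4 there are core pairs with $\rho(p,q)=n$ and $\rho(u,v)=4n$. Then (b) holds. With $N:=d(u,v)$ we have $(4n-1)t<N\le4nt$ and $\varphi(a)\le2nt$, which gives (a).

Enumerate $u\setminus v$ and $v\setminus u$. For $A\subseteq[N]$, obtain $x_A$ from $u$ by exchanging the $i$-th elements of these two sets for all $i\in A$. Then $d(x_A,x_{A'})=|A\mathbin\triangle A'|$. Let $b:=\lfloor d(p,q)/2\rfloor\le N/4$. Choose $A_1,A_2,A_3\subseteq[N]$ of size $\lfloor N/2\rfloor$, consisting of a common part and $b$ private elements each. The points $y_i:=x_{A_i}$ lie in $Z$. Their pairwise distance $2b$ differs from $d(p,q)$ by at most one, so (c) holds. Apply Lemma 6.1. ∎

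### 6.3. Partitions

In $P(m)$, distance does not determine the orbit of a pair, and for $m\ge3$ the pairs $(x,y)$ and $(y,x)$ need not be in the same orbit. We will find the triangle at random. The first lemma says that core maps can be chosen not to contract much on average.

**Lemma 6.3.** *Let $X=P(m)$. There is a $\kappa>0$ with the following property. For every core tuple $\bar c$ and every random pair $(x,y)$ taking finitely many values, some core map $h$ fixes $\bar c$ and satisfies*
$$\mathbb E\,\rho(hx,hy)\ge\kappa\,\mathbb E\,d(x,y).$$

*Proof.* Fix a core map $h_0$ and a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. With $G_n:=\mathrm{Sym}(\{0,\dots,n\})$, put
$$\bar\rho(x,y):=\lim_{n\to\mathcal U}\frac1{|G_n|}\sum_{g\in G_n}\rho(h_0gx,h_0gy).$$
This is a pseudometric bounded by $\rho$, and it equals $\rho$ on core pairs. It is $G$-invariant, since each element of $G$ lies in almost all $G_n$. Let $\psi(j)$ be its value on $j$-fold switches. The function $\psi$ is subadditive, so $\gamma:=\lim_j\psi(j)/j$ exists and $\psi(j)\ge\gamma j$.

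We twice use that the edges of a loopless multigraph of maximum degree at most $m$ can be split greedily into $2m$ matchings.

**Claim 1.** $\gamma>0$.

Let $d(x,y)=s$. Then $y=gx$ for some $g$ that moves at most $ms$ numbers. Write $g$ as a product of two permutations of these numbers, each of order at most two.

Consider the effect of one of them on a partition. Its transpositions commute, and those inside a block fix the partition. The others form a loopless multigraph on the blocks, of maximum degree at most $m$. Apply its $2m$ matchings one after another. No number is moved before its own transposition is applied, so each step is a $j$-fold switch for some $j\le ms$. Therefore
$$\bar\rho(x,y)\le4m\max_{j\le ms}\psi(j).$$
If $\gamma=0$, the right-hand side is sublinear in $s$. But there are core pairs with arbitrarily large $s$, and these satisfy $\bar\rho(x,y)\ge s/L$.

**Claim 2.** $\bar\rho(x,y)\ge\gamma\,d(x,y)/(4m)$ for all $x,y$.

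In each block of $x\setminus y$, choose two numbers from different blocks of $y$. The resulting $d(x,y)$ transpositions form a loopless multigraph on the blocks of $y$, of maximum degree at most $m$. It has a matching of size $j\ge d(x,y)/(2m)$. Let $g$ be the product of the transpositions in this matching. Then $gx=x$, and $(y,gy)$ is a $j$-fold switch. Hence
$$\gamma j\le\bar\rho(y,gy)\le\bar\rho(y,x)+\bar\rho(gx,gy)=2\bar\rho(x,y),$$
which proves the claim.

Put $\kappa:=\gamma/(8m)$. Taking expectations in Claim 2 shows that $h_0g$ satisfies the required inequality for some $g\in G$. Compose it with an endomorphism that returns $h_0g(\bar c)$ to $\bar c$. This does not change $\rho$ on core pairs. ∎

The second lemma says that a path which is almost geodesic for $d$ spans a cube, up to a small error.

**Lemma 6.4.** *Let $u=z_0,z_1,\dots,z_N=v$ be points of $P(m)$ with $\rho(z_{i-1},z_i)\le M$, and put $\Delta:=\sum_id(z_{i-1},z_i)-d(u,v)$. Then there are disjoint sets $D_1,\dots,D_N$, each a union of at most $LM$ blocks of $u$, and partitions $w_i$ of $D_i$ into $m$-element blocks, with the following property. For $A\subseteq[N]$, let $x_A$ arise from $u$ by replacing the blocks inside $D_i$ by $w_i$ for all $i\in A$. Then for all $A,A'\subseteq[N]$,*
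$$d(x_{[N]},v)\le3m\Delta\qquad\text{and}\qquad\rho(x_A,x_{A'})\le M|A\mathbin\triangle A'|+3mL\Delta.$$

*Proof.* Put $O_i:=z_{i-1}\setminus z_i$ and $I_i:=z_i\setminus z_{i-1}$. For a block $\beta$, let $c_\beta$ be the number of indices $i$ with $\beta\in O_i\cup I_i$. Then $\sum_\beta c_\beta=2\sum_id(z_{i-1},z_i)$, and exactly $2d(u,v)$ of the $c_\beta$ are odd. So $\sum_\beta\lfloor c_\beta/2\rfloor=\Delta$.

Let $\Delta_i$ be the number of blocks $\beta\in O_i$ with $c_\beta\ge2$. Since $c\le3\lfloor c/2\rfloor$ for $c\ge2$, we have $\sum_i\Delta_i\le3\Delta$.

Let $D_i$ be the union of the blocks $\beta\in O_i$ with $c_\beta=1$. These blocks belong to $u$ and to no other $O_j$, and $|O_i|\le LM$. Let $w_i$ be a partition of $D_i$ into $m$-element blocks that includes all blocks of $I_i$ contained in $D_i$. The families $O_i$ and $I_i$ cover the same set, and only $m\Delta_i$ numbers of this set lie outside $D_i$. Hence $|I_i\setminus w_i|\le m\Delta_i$.

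A block of $u\cap v$ has even $c_\beta$, so it belongs to $x_{[N]}$. A block of $v\setminus u$ lies in some $I_i$. Thus $v\setminus x_{[N]}\subseteq\bigcup_i(I_i\setminus w_i)$, which gives the first inequality.

Let $z_i'$ arise from $z_{i-1}$ by replacing the blocks inside $D_i$ by $w_i$. Then $z_i\setminus z_i'\subseteq I_i\setminus w_i$, so $\rho(z_{i-1},z_i')\le M+Lm\Delta_i$. For $i\notin A$, the pair $(x_A,x_{A\cup\{i\}})$ has the same pattern as $(z_{i-1},z_i')$. Summing over $i\in A\mathbin\triangle A'$ gives the second inequality. ∎

**Theorem 6.5.** *Every wide first-order reduct of $\mathfrak X$ with a finite signature pp-constructs $K_3$.*

*Proof.* By Proposition 6.2 we may assume that $X=P(m)$. Put
$$\alpha:=1+14mL(\lambda+1),\qquad\alpha':=2\alpha+6m+1.$$
Choose $0<\varepsilon<1$ with
$$3m\varepsilon\le\lambda/2\qquad\text{and}\qquad(1+4L\alpha')\varepsilon<\kappa\lambda/4.\tag{3}$$
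Next choose $M\ge1$ such that $\varphi(j)\le(\lambda+\varepsilon)j$ for all $j\ge M$. Finally, let $N$ be sufficiently large in terms of all these constants, and put $n:=NM$.

**The cube.** By Lemma 5.4 there is a core tuple $(z_0,\dots,z_N)$ with $\rho(z_{i-1},z_i)\le M$ whose endpoints $u,v$ satisfy $d(u,v)=\varphi(n)\ge\lambda n$. Apply Lemma 6.4, noting that
$$\Delta\le N\varphi(M)-\lambda n\le\varepsilon n.$$
Let $A_1,A_2,A_3$ be independent, uniformly random subsets of $[N]$. Since $d(x_A,x_{A'})=\sum_{i\in A\triangle A'}d(u,x_{\{i\}})$, we have
$$\mathbb E\,d(x_{A_1},x_{A_2})=\tfrac12d(u,x_{[N]})\ge\tfrac12(\lambda n-3m\varepsilon n)\ge\lambda n/4.$$
Lemma 6.3 gives a core map $h$ that fixes $u,v$ and such that the random points $y_j:=h(x_{A_j})$ satisfy
$$\mathbb E\,\rho(y_1,y_2)\ge\kappa\lambda n/4.\tag{4}$$

**Rounding.** For $y\in X$, extend the family of blocks of $y$ contained in $D_i$ to a partition $\pi_i(y)$ of $D_i$ into $m$-element blocks, in a way that depends only on this family. Let $\pi(y)$ agree with $\pi_i(y)$ on each $D_i$, and with $u$ elsewhere. Every block of $y$ that belongs to $u$ or to $x_{[N]}$ belongs to $\pi(y)$. Hence
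$$d(y,\pi(y))\le|y\setminus(u\cup v)|+3m\varepsilon n.\tag{5}$$
For each isomorphism type $\tau$ of a set with an ordered pair of partitions, let $\nu_\tau(y,y')$ count the indices $i$ such that $(D_i,\pi_i(y),\pi_i(y'))$ has type $\tau$. As $|D_i|\le mLM$, the number of relevant types is bounded by a constant $T$ independent of $N$.

**Concentration.** Adding or removing one element of $A_j$ moves $x_{A_j}$ by at most $LM$ in the metric $d$. It therefore moves $y_j$ by at most $L^2M$ in $\rho$ and $L^3M$ in $d$, and changes $\pi_i(y_j)$ for at most $2L^3M$ indices $i$. So each of the random variables
$$|A_j|,\qquad\rho(y_1,y_2),\qquad\nu_\tau(y_j,y_{j'})\quad(j\ne j')$$
is a function of $3N$ independent bits, and each bit affects it by at most $2L^3M$. There are at most $4+6T$ such variables. By the bounded differences inequality [McD89], for large $N$ there is an outcome in which all of them are within $N^{2/3}$ of their expectations. Fix such an outcome.

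We verify the hypotheses of Lemma 6.1 for the core pairs $(u,v)$ and $(p,q):=(y_1,y_2)$, with
$$a:=\lfloor n/2+7mL\varepsilon n\rfloor,\qquad t:=\lfloor\alpha'\varepsilon n\rfloor.$$

**Condition (a).** Since $a\ge M$,
$$2\varphi(a)-d(u,v)\le(\lambda+\varepsilon)(1+14mL\varepsilon)n-\lambda n\le\alpha\varepsilon n.\tag{6}$$
The left-hand side is an integer, so it is at most $t$.

**Condition (b).** For large $N$, inequalities (3) and (4) give $\rho(y_1,y_2)\ge\kappa\lambda n/4-\varepsilon n>4Lt$.

**Condition (c).** By Lemma 6.4, both $\rho(u,x_{A_j})$ and $\rho(x_{A_j},v)$ are at most $n/2+MN^{2/3}+6mL\varepsilon n$. For large $N$ they are therefore at most $a$. As $h$ fixes $u$ and $v$, we get $y_j\in Z$. Since $(u,v,y_j)$ is a core tuple, (1), (5) and (6) yield
$$d(y_j,\pi(y_j))\le(\alpha+3m)\varepsilon n.\tag{7}$$

Let $j\ne j'$. The variables $\nu_\tau(y_1,y_2)$ and $\nu_\tau(y_j,y_{j'})$ have the same expectation, so they differ by at most $2N^{2/3}$. We can thus match the indices for the pair $(\pi(y_1),\pi(y_2))$ with indices of the same type for the pair $(\pi(y_j),\pi(y_{j'}))$, leaving at most $2TN^{2/3}$ indices unmatched on each side.

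In both pairs, alter the second entry so that it agrees with the first on every unmatched $D_i$. This moves each second entry by at most $2LMTN^{2/3}$, and the new pairs have isomorphic patterns. So by Lemma 3.1, for large $N$ there is a $g\in G$ with
$$g\pi(y_1)=\pi(y_j)\qquad\text{and}\qquad d(g\pi(y_2),\pi(y_{j'}))\le\varepsilon n.$$
By (7), both $d(gy_1,y_j)$ and $d(gy_2,y_{j'})$ are at most $\alpha'\varepsilon n$, and hence at most $t$.

Thus Lemma 6.1 applies. ∎

## 7. Complexity Classification

**Theorem 7.1.** *Let $\mathrm{FSym}(\mathbb N)$ act primitively on an infinite set $X$. Let $\mathfrak B$ be a structure on $X$ with a finite signature whose relations are first-order definable from the orbits of the action on tuples. Then exactly one of the following holds.*

1. *$\mathfrak B$ has a constant endomorphism, or there is an infinite $Y\subseteq X$ such that every injection $X^2\to Y$ is a polymorphism of $\mathfrak B$.*
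2. *$\mathfrak B$ pp-constructs all finite structures.*

*In the first case $\mathrm{CSP}(\mathfrak B)$ is in P, and in the second it is NP-complete.*

*Proof.* By Proposition 3.3, we may assume that $X$ is one of the sets from Section 3. In case (2), the problem is NP-complete by Corollary 3.6.

Suppose (1) holds. If $\mathfrak B$ has a constant endomorphism, then it is homomorphically equivalent to a one-element structure. So its CSP is in P and (2) fails. Otherwise take $Y$ as in (1). For every injection $f\colon X^2\to Y$, the map $x\mapsto f(x,x)$ is a homomorphism from $\mathfrak B$ to $\mathfrak B[Y]$. On finite sets, every permutation of $Y$ agrees with such a map. So $\mathfrak B[Y]$ is preserved by all permutations and has a binary injective polymorphism. By Theorem 2.5, the CSP is in P and (2) fails.

Now suppose (2) fails. By Theorem 6.5, $\mathfrak B$ is narrow. Take $\mathfrak C$, $h$ and $\iota$ as in Section 4. If $|C|=1$, then $\iota h$ is constant. Otherwise, Theorems 4.3 and 2.5 show that $\mathfrak C$ is infinite, is preserved by all permutations, and has a binary injective polymorphism. Consequently every injection $C^n\to C$ is a polymorphism of $\mathfrak C$.

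The map $h$ is not constant. So by primitivity, the invariant equivalence relation $\{(x,y)\mid hgx=hgy\text{ for all }g\in G\}$ is equality. Hence finitely many maps $hg$ separate the points of any finite $S\subseteq X$. They give an injective homomorphism $\mathfrak B[S]^2\to\mathfrak C^n$ for some $n$. Every injection $S^2\to C$ is the composition of this map with an injection $C^n\to C$, and so is a homomorphism. Therefore every injection $X^2\to C$ is a homomorphism from $\mathfrak B^2$ to $\mathfrak C$. Since $\iota$ is injective, (1) holds with $Y:=\iota(C)$. ∎

For graphs we obtain an analogue of the theorem of Hell and Nešetřil [HN90].

**Corollary 7.2.** *Let $\mathfrak B$ be as in Theorem 7.1, and suppose it is a loopless undirected graph with at least one edge. Then $\mathrm{CSP}(\mathfrak B)$ is in P if $\mathfrak B$ contains an infinite clique, and NP-complete otherwise. In particular, it is NP-complete for the switch graph on $P(m)$, for every $m\ge2$.*

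*Proof.* There is no constant endomorphism, and an infinite set $Y$ satisfies (1) if and only if it is a clique.

For the last statement, let $x',x''$ be neighbours of $x$ in the switch graph. Suppose that $x'$ removes a block of $x$ which $x''$ keeps. Then $x'\setminus x''$ contains both new blocks of $x'$, and also a block removed only by $x''$. So $d(x',x'')\ge3$, and $x',x''$ are not adjacent. Thus all other members of a clique containing $x$ remove the same two blocks, and the clique is finite. ∎

Invariance alone does not give a dichotomy. Every decision problem is polynomial-time Turing equivalent to a CSP [BG08], and the following holds.

**Proposition 7.3.** *For every non-empty structure $\mathfrak A$ with a finite signature, there is a $G$-invariant structure $\mathfrak B$ on $J(\infty)$ with a finite signature such that $\mathrm{CSP}(\mathfrak A)$ and $\mathrm{CSP}(\mathfrak B)$ are polynomial-time equivalent.*

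*Proof.* Choose a sequence $c\colon\mathbb N\to A$ in which every finite word over $A$ occurs infinitely often. For each $n$-ary relation $S$ of $\mathfrak A$, let $\mathfrak B$ have the relation
$$\{(x_1,y_1,\dots,x_n,y_n)\mid x_i\ne y_i\text{ for all }i,\text{ and }(c(d(x_i,y_i)))_{i\in[n]}\in S\}.$$

We claim that every colouring $\chi\colon\binom{[l]}2\to A$ has the form $\{i,j\}\mapsto c(d(x_i,x_j))$ for distinct points $x_1,\dots,x_l$. Number the pairs by $w_{ij}\in[\binom l2]$, and choose $k\ge l^3$ with $c(k-w_{ij})=\chi(\{i,j\})$ for all pairs. Take $k$-element sets such that the $i$-th and $j$-th share $w_{ij}$ elements, using disjoint shared parts for different pairs. Since $J(k)$ embeds isometrically into $J(\infty)$, the claim follows.

Hence an instance of $\mathrm{CSP}(\mathfrak B)$ is satisfiable if and only if it never pairs a variable with itself and the instance of $\mathrm{CSP}(\mathfrak A)$ on its unordered pairs of variables is satisfiable. For the converse reduction, replace each variable by a fresh pair. ∎

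## 8. Conclusion and Open Problems

The dichotomy of Bodirsky and Bodor extends to all primitive actions of $\mathrm{FSym}(\mathbb N)$ on infinite sets, for finite signatures and relations definable from the orbits. The new actions produce CSPs without $\omega$-categorical templates, and all of these are NP-complete. Every template on the tractable side is homomorphically equivalent to a structure preserved by all permutations.

Our hardness proof does not determine the endomorphisms of a wide structure. Is every such endomorphism an isometric embedding for $d$? We also do not know whether a first-order reduct of $\mathfrak X$, for $X=P(m)$, can be homomorphically equivalent to a finite core with more than one element.

Finally, one can drop primitivity. A first test case is the infinite hypercube, whose vertices are the finite subsets of $\mathbb N$. It still satisfies equation (1), but it is bipartite, so its reducts can encode Boolean problems such as linear equations modulo two.
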